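\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{\bf Tight approximation ratios for scheduling unit-length jobs with bounded-degree bipartite incompatibility graphs on uniform machines, assuming hardness of Balanced Separator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study shortest schedules of unit-length jobs on $m$ uniform machines, where jobs adjacent in a bipartite graph of degree at most $\Delta$ must not share a machine. For every fixed $\Delta\geq 3$, $m\geq 3$ and $\varepsilon>0$ we give a polynomial-time $(\rho_\Delta+\varepsilon)$-approximation algorithm, where
$\rho_\Delta=1+\lceil\Delta/2\rceil(\Delta-2)/(2\Delta)$.
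When $m$ is part of the input we obtain the same with $\rho_\Delta$ replaced by $\rho^*_\Delta=\max\{\rho_\Delta,\min\{2,\Delta/2\}\}$. We prove that none of these constants can be lowered, provided that a constant-gap version of Balanced Separator has no polynomial-time algorithm. By a 2026 preprint of OpenAI, this assumption follows from $\mathrm{P}\neq\mathrm{NP}$. It also follows from $\mathrm{P}\neq\mathrm{NP}$ together with the Small-Set Expansion Hypothesis. Under it, the approximation threshold for degree 4 is $3/2$ on four machines and $2$ on arbitrarily many machines.
\end{abstract}

\section{Introduction}
Suppose that a laboratory has to test a batch of samples, some acidic and some alkaline, on several analyzers of different throughput. Each sample reacts with a few samples of the other kind, and two samples that react must not pass through the same analyzer. How close to the earliest possible finishing time can an efficient planner get? We show how the answer depends on the meaning of ``a few''.

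Formally, there are $n$ unit-length jobs and machines $M_1,\ldots,M_m$ with rational speeds $s_1\geq\cdots\geq s_m>0$. The jobs are the vertices of a bipartite incompatibility graph $G$ whose degrees are at most $\Delta$. A schedule is a partition of the jobs into independent sets $I_1,\ldots,I_m$, called loads. Its length is $C_{\max}=\max_i|I_i|/s_i$, and $C^*_{\max}$ denotes the minimum length. The problem is written $Qm|p_j=1,G=bipartite,\Delta|C_{\max}$ if $m$ is fixed, and with $Q$ in place of $Qm$ if $m$ belongs to the input. Its \emph{approximation threshold} is the infimum of the ratios guaranteed by polynomial-time algorithms.

Scheduling with an incompatibility graph was introduced for identical machines by Bodlaender, Jansen and Woeginger \cite{bjw}. Our starting point is the paper of Furma\'nczyk and Kubale \cite{fk} on $m=\Delta=4$. It gives an optimal algorithm for $s_1\geq 12s_2$, $s_2=s_3=s_4$, and states the ratio $32/15$ for $s_3=s_4$. The NP-hardness proof given there does not bound the degree. Pikies and Kubale \cite{pk} reached ratio 2 for $\Delta=4$, $m\leq4$ and all speeds. Cubic graphs on three machines are treated in \cite{fk3}. Without a degree bound, Pikies and Furma\'nczyk \cite{pf} gave a $\sqrt n$-approximation and proved that ratio $O(n^{1/2-\varepsilon})$ is NP-hard for every $m\geq3$. They also solved the case $m=2$ in polynomial time. These papers leave the threshold undetermined for every pair $\Delta,m\geq3$.

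Throughout, $\Delta\geq3$ is a fixed integer and
\begin{equation}\label{const}
k=\Big\lfloor\frac{\Delta-1}{2}\Big\rfloor,\qquad
\gamma=\frac{k+1}{2},\qquad
\theta=1-\frac2\Delta,\qquad
\rho=\rho_\Delta=1+\gamma\theta .
\end{equation}
We also put $\rho^*_\Delta=\max\{\rho_\Delta,\min\{2,\Delta/2\}\}$. Note that $1\leq\gamma<\rho$, and that $\rho\geq(\Delta+2)/4$ with equality for even $\Delta$. The first values are as follows.
\begin{center}
\begin{tabular}{c|cccccccc}
$\Delta$ & 3&4&5&6&7&8&9&10\\ \hline
$\rho_\Delta$ & $4/3$&$3/2$&$19/10$&2&$17/7$&$5/2$&$53/18$&3\\
$\rho^*_\Delta$ & $3/2$&2&2&2&$17/7$&$5/2$&$53/18$&3
\end{tabular}
\end{center}

In Section \ref{hard} we rule out ratios below $\rho_\Delta$ for each fixed $m\geq3$, and below $\rho^*_\Delta$ for arbitrary $m$. These lower bounds assume the hardness of Balanced Separator in the form (H) stated there. In Section \ref{fixed} we attain ratio $\rho_\Delta+\varepsilon$ for fixed $m$, and in Section \ref{many} ratio $\rho^*_\Delta+\varepsilon$ for arbitrary $m$. The algorithms need no assumption. Thus, under (H), all the thresholds are determined. We close with a consequence for total completion time and two questions.

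\section{Inapproximability proof}\label{hard}
We first fix some terms. A \emph{split} of $G$ is a partition $(I_1,I_2,S)$ of its vertices in which $I_1$ and $I_2$ are independent. Every schedule gives a split, with $S$ consisting of the jobs on $M_3,\ldots,M_m$. Both the lower and the upper bounds come from the trade-off between $|I_2|$ and $|S|$. The factor $\gamma$ will be the price of making $S$ independent.

A \emph{weighted graph} $J=(V,\pi,w)$ has a rational probability distribution $\pi$ on its vertices and nonnegative rational edge weights $w$. For $X\subseteq V$ let $w(X)$ be the weight of the edges leaving $X$. The gap problem $\mathrm{BS}(\eta,h)$ asks to distinguish two cases:
\begin{description}
\item[\textnormal{YES:}] some $X$ satisfies $\eta\leq\pi(X)\leq1-\eta$ and $w(X)\leq1$;
\item[\textnormal{NO:}] every $X$ satisfies $w(X)\geq h\,\pi(X)(1-\pi(X))-1$.
\end{description}
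Our only complexity assumption is the following.
\begin{description}
\item[(H)] There is $\eta>0$ such that for no constant $h$ can $\mathrm{BS}(\eta,h)$ be solved in polynomial time.
\end{description}

There are two independent grounds for (H). First, the reduction of OpenAI \cite{oai} to Uniform Sparsest Cut, in the form recorded by Bonnet \cite[Lemma 3]{bonnet}, shows that $\mathrm{BS}(1/40000,h)$ is NP-hard for every $h$. This holds even with uniform $\pi$ and without the term $-1$. By these preprints, whose proofs we do not reproduce, (H) follows from $\mathrm P\neq\mathrm{NP}$.

Second, Raghavendra, Steurer and Tulsiani \cite[Theorem 3.5, $q=2$]{rst} proved the following under the Small-Set Expansion Hypothesis. For every small $\xi>0$ it is NP-hard to distinguish weighted graphs having a set with $\pi(X)=1/2$ and $w(X)\leq\xi$ from those in which always $w(X)\geq g_\xi(\pi(X))-\xi$. Here $g_\xi(\mu)=\Omega(\sqrt\xi\,\mu(1-\mu))$ is the boundary weight of a half-line of measure $\mu$ in the Gaussian graph with correlation $1-\xi/2$. Dividing the weights by $\xi$, we see that this hypothesis and $\mathrm P\neq\mathrm{NP}$ imply (H).

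Fix $\eta$ as in (H) and a rational $0<\delta\leq1/10$. Choose integers $t$ and $h$ with
\[
(1-\eta)^t\leq\delta,\qquad h\geq 8t(\Delta+2)/\delta^2 .
\]
We transform an instance $J$ of $\mathrm{BS}(\eta,h)$ in three stages.

\medskip\noindent\emph{Stage 1: a power of $J$.}
Let $\Omega=V^{2t}$ carry the product distribution $\Pi$. If $v,z\in\Omega$ differ only in coordinate $i$, join them by an edge of weight $W(vz)=w(v_iz_i)\prod_{j\neq i}\pi(v_j)$. Let $\bar v$ arise from $v$ by exchanging the first $t$ coordinates with the last $t$. This involution preserves $\Pi$. That Cartesian powers create no sparse cuts is known and is also used in \cite{bonnet}. What we need in addition is a cheap cut that separates $v$ from $\bar v$.

\begin{lemma}\label{power}
\emph{(a)} In the YES case, for every $\beta\in(0,1]$ there is $P\subseteq\Omega$ such that $P\cap\bar P=\emptyset$, $\beta-2\delta\leq\Pi(P\cup\bar P)\leq\beta$, and $W(P),W(P\cup\bar P)\leq2t$.

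\emph{(b)} In the NO case, $W(Y)\geq h\,\Pi(Y)(1-\Pi(Y))-2t$ for all $Y\subseteq\Omega$.
\end{lemma}
\begin{proof}
Let $Y^{(i)}\subseteq V$ be the section of $Y$ obtained by fixing all coordinates except the $i$th at random. By definition,
$W(Y)=\sum_{i=1}^{2t}\mathbb E\,w(Y^{(i)})$.
The Efron--Stein inequality \cite{steele}, applied to the indicator of $Y$, states that
\[
\Pi(Y)(1-\Pi(Y))\leq\sum_{i}\mathbb E\big[\pi(Y^{(i)})(1-\pi(Y^{(i)}))\big].
\]
This gives (b).

For (a), take $X$ from the YES case and divide $\Omega$ into cells according to which coordinates lie in $X$. Every section of a union of cells is one of $\emptyset,X,V\setminus X,V$. Hence every such union has $W\leq2t$. Each cell has measure at most $\delta$. The cells fixed by the involution have total measure $(\pi(X)^2+(1-\pi(X))^2)^t\leq\delta$, and the other cells form pairs. Select pairs one by one as long as their total measure stays at most $\beta$. The selected measure is at least $\beta-2\delta$. Let $P$ contain one cell of each selected pair.
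\end{proof}

\noindent\emph{Stage 2: a network.}
The network has \emph{nodes} $o$ and $v^1,v^2$ for $v\in\Omega$. We write $v^0=o$ for every $v$. A \emph{link} is a pair of nodes, and a \emph{gate} consists of two pairs of nodes. Put $N=\lceil|\Omega|^2/\delta\rceil$. For $i=1,2$ we include
\begin{itemize}
\item $\min\{\lfloor\delta N\,W(vz)/(4t)\rfloor,\ \Delta N\}$ copies of the link $v^iz^i$, for each edge $vz$;
\item $\lfloor N\Pi(v)\rfloor$ copies of the gate $(v^{i-1}v^i,\ \bar v^{i-1}\bar v^i)$, for each $v\in\Omega$.
\end{itemize}
A \emph{labeling} $f$ assigns 0 or 1 to each node. A pair is \emph{cut} if its two labels differ. A gate is \emph{constant} if all its nodes have the same label, \emph{single} if exactly one of its pairs is cut, and \emph{double} if both are cut. Let $\mu(f)=\Pi\{v: f(v^2)\neq f(o)\}$.

\begin{lemma}\label{net}
\emph{(a)} In the YES case, for every $\beta\in(0,1]$ there is a labeling with $f(o)=0$ and $\mu(f)\geq\beta-2\delta$ under which every gate is constant or single, and cut links and single gates number at most $(2\beta+\delta)N$ in total.

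\emph{(b)} In the NO case, a labeling with fewer than $\Delta N$ cut links has $\mu(f)\leq\delta$ or at least $(1-5\delta)N$ double gates.
\end{lemma}
\begin{proof}
(a) Give label 1 to $v^1$ for $v\in P$ and to $v^2$ for $v\in P\cup\bar P$, and label 0 to all other nodes. At most $2\cdot\delta N\cdot 2t/(4t)=\delta N$ links are cut. The gates of $v\notin P\cup\bar P$ are constant. If $v\in P\cup\bar P$, then exactly one of $v,\bar v$ lies in $P$. The label of that one changes only between levels 0 and 1, and the label of the other only between levels 1 and 2. So the gates of $v$ are single, and there are at most $2\beta N$ such gates.

(b) Let $Y_i=\{v:f(v^i)\neq f(o)\}$, so that $Y_0=\emptyset$. No link with $\Delta N$ copies is cut. Hence for $i=1,2$ we have
\[
\Delta N>\frac{\delta N}{4t}W(Y_i)-|\Omega|^2,
\]
and therefore $W(Y_i)\leq4t(\Delta+1)/\delta$. Lemma \ref{power}(b) and the choice of $h$ give $\Pi(Y_i)(1-\Pi(Y_i))\leq\delta/2$. Thus $\Pi(Y_i)\leq\delta$ or $\Pi(Y_i)\geq1-\delta$.

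If $\mu(f)=\Pi(Y_2)>\delta$, then some $i\in\{1,2\}$ has $\Pi(Y_{i-1})\leq\delta$ and $\Pi(Y_i)\geq1-\delta$. The tuples $v$ with $v,\bar v\in Y_i\setminus Y_{i-1}$ have measure at least $1-4\delta$. They provide at least $(1-4\delta)N-|\Omega|\geq(1-5\delta)N$ double gates.
\end{proof}

\noindent\emph{Stage 3: the incompatibility graph.}
The two sides of $G$ will be called even and odd. We describe gadgets whose vertices are \emph{plugged} into nodes, and then explain how plugs are realized.
\begin{itemize}
\item A link becomes an even vertex, plugged once into each of its two nodes.
\item A gate becomes an edge $gg'$ with $g$ even and $g'$ odd. The vertex $g$ is plugged $k$ times into each node of the first pair, and $g'$ is plugged $k$ times into each node of the second pair.
\item A \emph{ballast} is a chain of $\ell$ stars $K_{1,\Delta-1}$ in which one leaf of each star but the last is joined to the center of the next star. The first center is plugged once into a node.
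\end{itemize}
Put $N'=\lceil\Delta N/\delta\rceil$. We plug $N'$ ballasts with odd centers into $o$. We plug $n_v$ ballasts with even centers into $v^2$, where the integers $n_v$ satisfy $|n_v-N'\Pi(v)|<1$ and $\sum_v n_v=N'$. Then
\begin{equation}\label{round}
\Big|\sum_{v\in Y}n_v-N'\Pi(Y)\Big|\leq\delta N'\qquad\text{for all }Y\subseteq\Omega.
\end{equation}

A node with $d$ plugs is replaced by $d$ \emph{wires}, one for each plug. A wire is a path with vertices numbered $1,\ldots,2d+2$, and the parity of the number determines the side. For $i<j$ we join vertex $2j$ of wire $i$ to vertex $2i+1$ of wire $j$. So any two wires of one node are joined by an edge. Finally, a plugged vertex is joined to that end of the wire which has the opposite parity.

The graph $G$ is bipartite. Wire vertices have degree at most 3, gate vertices have degree $2k+1\leq\Delta$, and centers have degree $\Delta$. The number of vertices outside the ballasts does not depend on $\ell$, and we take $\ell$ equal to this number. Put $\Lambda=\Delta\ell N'$, so that $\ell\leq\delta\Lambda$. For fixed $\delta$ the construction takes polynomial time.

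The gadget of a gate acts as a four-node hyperedge for which a double cut costs $k+1$ and a single cut costs 1. The resulting factor $\gamma$ is analogous to the factor $w_2/2$ for cardinality-based cuts in 4-uniform hypergraphs, where uneven cuts cost 1 and even cuts cost $w_2>2$. That factor is optimal under the Unique Games Conjecture \cite{abktv}.

\begin{lemma}\label{graph}
\emph{(a)} In the YES case, for every $\beta\in(0,1]$ the graph $G$ has a split with $S$ independent, $|S|\leq(2\beta+\delta)N$ and $|I_2|\leq(1-\theta\beta+4\delta)\Lambda$.

\emph{(b)} In the NO case, every split with $|I_2|<(1-3\delta)\Lambda$ has $|S|\geq2(1-5\delta)N$. If in addition $S$ is independent, then $|S|\geq2\gamma(1-5\delta)N$.
\end{lemma}
\begin{proof}
Give \emph{sign} 0 to the even vertices of $I_1$ and the odd vertices of $I_2$, and sign 1 to the other vertices of $I_1\cup I_2$. The sets $I_1,I_2$ are independent exactly when adjacent vertices outside $S$ have equal signs. A ballast at $o$ contributes $\ell$ vertices to $I_2$ if it has sign 0, and $(\Delta-1)\ell$ vertices if it has sign 1. For a ballast at $v^2$ these numbers are interchanged.

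(a) Take $f$ from Lemma \ref{net}(a). Give every wire and ballast the label of its node as its sign. Let $S$ consist of the vertices of the cut links and, for each single gate, the vertex plugged into its cut pair. Then $S$ is independent and has the required size. Every other link or gate vertex is plugged into nodes with a common label, which we take as its sign. This defines a split.

Let $\varphi N'$ be the number of ballasts of sign 1. By (\ref{round}) we have $\varphi\geq\beta-3\delta$. Counting all $\ell$ vertices outside the ballasts as well,
\[
|I_2|\leq N'\Delta\ell-\varphi N'(\Delta-2)\ell+\ell
=(1-\theta\varphi)\Lambda+\ell\leq(1-\theta\beta+4\delta)\Lambda .
\]

(b) Since $\Delta\geq2\gamma\geq2$, we may assume that $|S|<\Delta N$. Call a wire \emph{clean} if it avoids $S$. The clean wires of a node induce a connected graph, so they have a common sign. Use it as the label $f$ of the node, taking 0 if there is no clean wire. The \emph{region} of a gadget consists of the gadget and its wires. Different regions are disjoint. The region of a cut link meets $S$, so fewer than $\Delta N$ links are cut. By Lemma \ref{net}(b) there are two cases.

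\begin{description}
\item[\textnormal{\emph{Case} 1:}] $\mu(f)\leq\delta$.

At most $\Delta N\leq\delta N'$ ballast regions meet $S$. By (\ref{round}), at least $(1-3\delta)N'$ ballasts of each of the two kinds avoid $S$ and have sign $f(o)$. Two such ballasts of different kinds contribute $\Delta\ell$ vertices to $I_2$. Hence $|I_2|\geq(1-3\delta)\Lambda$, contrary to the assumption.

\item[\textnormal{\emph{Case} 2:}] there are at least $(1-5\delta)N$ double gates.

Consider a double gate $gg'$. If $g\notin S$, then its sign differs from the label of one of its two nodes, and none of the $k$ wires of $g$ at that node is clean. So $g$ and its wires contain at least one vertex of $S$, and at least $k$ if $g\notin S$. The same holds for $g'$. Thus the region contains at least two vertices of $S$. If $S$ is independent, then it misses $g$ or $g'$, and the region contains at least $k+1=2\gamma$ vertices of $S$.\qedhere
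\end{description}
\end{proof}

\begin{theorem}\label{lower}
Assume \emph{(H)}, and let $\Delta\geq3$ and $\varepsilon>0$.
\begin{enumerate}
\item[\emph{(a)}] For every $m\geq3$, the problem $Qm|p_j=1,G=bipartite,\Delta|C_{\max}$ has no polynomial-time $(\rho_\Delta-\varepsilon)$-approximation algorithm.
\item[\emph{(b)}] The problem $Q|p_j=1,G=bipartite,\Delta|C_{\max}$ has no polynomial-time $(\rho^*_\Delta-\varepsilon)$-approximation algorithm.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $\beta=\gamma/\rho$, so that $1-\theta\beta=1/\rho$. Use the graph $G$ with speeds
\[
s_1=n,\quad s_2=(1/\rho+4\delta)\Lambda,\quad s_3=(2\gamma/\rho+\delta)N,\quad s_i=1/\rho\ \ (i\geq4).
\]
In the YES case $C^*_{\max}\leq1$ by Lemma \ref{graph}(a). In the NO case a schedule either uses some $M_i$ with $i\geq4$, or gives a split with $S$ independent. By Lemma \ref{graph}(b),
\[
C^*_{\max}\geq\min\Big\{\rho,\ \frac{1-3\delta}{1/\rho+4\delta},\ \frac{2\gamma(1-5\delta)}{2\gamma/\rho+\delta}\Big\}.
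\]
For small $\delta$ this exceeds $\rho-\varepsilon$. A $(\rho-\varepsilon)$-approximation would then solve $\mathrm{BS}(\eta,h)$.

(b) In view of (a), it suffices to prove the bound $\min\{2,\Delta/2\}-\varepsilon$. Let $\beta=1-6\delta$, $s_1=n$ and $s_2=(2/\Delta+10\delta)\Lambda$. Add $\lfloor(2-11\delta)N\rfloor$ machines of speed 1. In the YES case every job of $S$ gets a machine of its own, so $C^*_{\max}\leq1$. In the NO case a schedule shorter than 2 has $|S|\leq(2-11\delta)N<2(1-5\delta)N$, and hence $|I_2|\geq(1-3\delta)\Lambda$. Therefore
\[
C^*_{\max}\geq\min\Big\{2,\ \frac{1-3\delta}{2/\Delta+10\delta}\Big\},
\]
and we again take $\delta$ small.
\end{proof}

\section{Algorithm for the case of fixed $m$}\label{fixed}
A vector $(c_1,\ldots,c_m)$ of nonnegative integer \emph{capacities} is \emph{feasible} if some schedule has $|I_i|\leq c_i$ for all $i$. Given a feasible vector, we shall find a schedule with $|I_i|\leq\lceil\rho c_i\rceil$.

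Let $\tau=\tau(G)$ be the size of a minimum vertex cover. Let $b=b(G)$ be the sum, over the components of $G$, of the size of the smaller side. Thus $b$ is the least size of a class in a 2-coloring of $G$.

The algorithm has three options. The first starts from the most unbalanced 2-coloring, as in \cite{pk}. The second gives a maximum independent set to $M_1$, as in \cite{fk}. The third computes a split by a minimum cut and then repairs it. We prepare them in four lemmas.

\begin{lemma}\label{basic}
\emph{(a)} The two sides of a component with $n'$ vertices differ in size by less than $\theta n'+1$.

\emph{(b)} $\tau\geq 2b/\Delta=(1-\theta)b$.
\end{lemma}
\begin{proof}
We may assume that $G$ is connected, so it has at least $n-1$ edges. Then $n-1\leq\Delta b$, whence $n-2b\leq\theta n+2/\Delta$. This is (a). If a minimum vertex cover is independent, then it is a side of $G$ and $\tau\geq b$. Otherwise it covers some edge twice, and $2b-1\leq n-1\leq\Delta\tau-1$.
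\end{proof}

\begin{lemma}\label{fit}
Let capacities $u_1\geq\cdots\geq u_m$ satisfy $\sum_iu_i\geq(1+\theta)n$ and $\sum_{i\geq2}u_i\geq b$. Then a schedule with $|I_i|\leq u_i$ can be found in polynomial time.
\end{lemma}
\begin{proof}
Let $\sigma=\sum_iu_i$, and let $(A,B)$ be a 2-coloring with $|B|=b$.
\begin{description}
\item[\textnormal{\emph{Case} 1:}] $u_1\geq b$.

Exchange the two colors in one component after another. Then $|A|$ goes from $n-b$ down to $b$. By Lemma \ref{basic}(a), each step is smaller than $\sigma-n+1$. Stop as soon as $|A|\leq u_1$. If no exchange was made, then $|B|\leq\sigma-u_1$ by assumption. Otherwise $|A|>u_1-(\sigma-n)$, which again gives $|B|\leq\sigma-u_1$. Put $A$ on $M_1$ and spread $B$ over the other machines.

\item[\textnormal{\emph{Case} 2:}] $u_1<b$.

Choose $j$ so that $p=b-\sum_{i>j}u_i$ satisfies $0<p\leq u_j$, and let $q=|A|-\sum_{i<j}u_i$. The machines before $M_j$ will serve $A$, and those after it will serve $B$. If $q\leq0$, then $M_j$ takes $p$ jobs of $B$ and we are done. Otherwise $M_j$ must also take $q$ jobs of $A$. We have
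\[
p+q=u_j-(\sigma-n)\leq u_j-\theta n<(1-2\theta)b\leq b/\Delta .
\]
In particular $p+q\leq u_j$. Any $q$ vertices of $A$ have at most $\Delta q\leq b-p$ neighbors, so we can add $p$ vertices of $B$ adjacent to none of them.\qedhere
\end{description}
\end{proof}

For a rational $\nu>1$, the \emph{cost} of a split is
\[
|I_2|+\nu|S|=\nu n-\nu|I_1|-(\nu-1)|I_2| .
\]
Pairs of disjoint independent sets of $G$ are exactly the independent sets of the graph formed by two copies of $G$ with corresponding vertices joined. This graph is bipartite. So a cheapest split is a maximum-weight independent set in a bipartite graph, and one minimum cut computation finds it. Combining two size constraints by a multiplier is a standard device, applied to cuts by Hayrapetyan et al.\ \cite{hkps}. The next lemma is the algorithmic counterpart of the gate.

\begin{lemma}\label{repair}
Let $(I_1,I_2,S)$ be a cheapest split and let $S_0\subseteq S$. In polynomial time one can partition $I_1\cup I_2\cup S_0$ into independent sets $I'_1,I'_2,I'_3$ with $|I'_2|\leq|I_2|$ and $|I'_3|\leq\gamma|S_0|$.
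\end{lemma}
\begin{proof}
Take a 2-coloring $(A,B)$ of $G$ with $|S_0\cap A|\leq|S_0|/2$. Start with $(I'_1,I'_2,I'_3)=(I_1,I_2,S_0)$. While $I'_3$ contains an edge, let $v$ be its end in $A$. The vertex $v$ has at most $\Delta-1$ neighbors in $I'_1\cup I'_2$, hence at most $k$ in one of these two sets. Move $v$ to that set, and move its neighbors in that set to $I'_3$.

The sets $I'_1,I'_2$ stay independent. Only vertices of $B$ enter $I'_3$, so there are at most $|S_0|/2$ steps. Each step increases $|I'_3|$ by at most $k-1$. Thus finally $|I'_3|\leq|S_0|+(k-1)|S_0|/2=\gamma|S_0|$.

Only vertices of $S_0$ enter $I'_2$, so $I'_2$ is an independent set disjoint from the original $I_1$. If $|I'_2|>|I_2|$, then $I_1$ and $I'_2$ would define a cheaper split.
\end{proof}

The last lemma is needed only in Section \ref{many}. Its proof is the exchange argument of Sauer and Spencer \cite{ss}.

\begin{lemma}\label{pool}
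Let $K\geq1$. Machines with capacities at most $K$ and total capacity $F\geq2\Delta K$ can take any set of at most $F$ jobs, and the assignment can be found in polynomial time.
\end{lemma}
\begin{proof}
Add isolated dummy jobs to reach $F$ jobs, and fill the machines arbitrarily. Suppose that a job $v$ has a neighbor on its own machine $M$. At most $\Delta K$ jobs lie on machines containing a neighbor of $v$, and at most $\Delta K$ jobs have a neighbor on $M$. The job $v$ belongs to both groups, so some job $v'$ belongs to neither. Exchanging $v$ and $v'$ decreases the number of edges inside machines. Repeat until none is left.
\end{proof}

To avoid repeating the analysis, we allow \texttt{Algorithm 1} to treat a group of machines, the \emph{pool}, in a special way. The pool may always be empty. If $\Delta\geq6$, so that $\rho\geq2$, it may also be the set of all machines with $c_i\leq K$ for some $K\geq1$, provided that their total capacity is at least $2\Delta K$. We write $F$ for the total capacity of the pool. In this section only the case $F=0$ is used.

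\begin{algorithm}[ht]
\caption{Scheduling with given capacities}
\begin{algorithmic}
\Require Graph $G$, feasible capacities $c_1\geq\cdots\geq c_m$ with $m\geq3$, and a pool.
\Ensure Schedule with at most $u_i$ jobs on $M_i$, where $u_i=2c_i$ in the pool and $u_i=\lceil\rho c_i\rceil$ outside it.
\end{algorithmic}
\begin{enumerate}
\item If $\sum_{i\geq2}u_i\geq b$, then apply Lemma \ref{fit} and stop.
\item Let $C=\sum_{i\geq3}c_i$ and $R=c_2+C$. If $\sum_{i\geq3}u_i\geq R/2$, then put a maximum independent set on $M_1$, apply Lemma \ref{fit} to the other jobs and machines, and stop.
\item Let $D=\rho(C-F)+2F$ and $\nu=((\rho-1)c_2+D)/C$. Find a cheapest split $(I_1,I_2,S)$.
\item Choose $Z\subseteq S$ with $|Z|=\min\{|S|,2F\}$. Apply Lemma \ref{repair} with $S_0=S\setminus Z$ to get $I'_1,I'_2,I'_3$.
\item While $|I'_2|>u_2$, remove from $I'_2$ a job with no neighbor in $I'_3$. Add it to $Z$ if $|Z|<2F$, and to $I'_3$ otherwise.
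\item Assign $M_1\leftarrow I'_1$ and $M_2\leftarrow I'_2$. Put $Z$ on the pool by Lemma \ref{pool}, and spread $I'_3$ over the remaining machines.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{core}
Given feasible capacities and a pool, \emph{\texttt{Algorithm 1}} returns in polynomial time a schedule with at most $u_i$ jobs on each machine $M_i$.
\end{theorem}
\begin{proof}
Let $r=\min\{2,\rho\}$. The sequence $u_i$ is nonincreasing, and $u_i\geq rc_i\geq(1+\theta)c_i$. Feasibility gives $c_1+R\geq n$ and $\tau\leq R$. Thus Lemma \ref{fit} applies in Step 1.

Suppose that the algorithm passes Step 1. Then $R<b$, so $c_1>n-b\geq b$. By Lemma \ref{basic}(b),
\[
n-\tau\leq n-b+\theta b\leq(1+\theta)c_1\leq u_1 .
\]
Hence \emph{every independent set fits on $M_1$}. Also $C>0$, since otherwise feasibility would give $b\leq c_2=R$.

In Step 2 the remaining graph $G'$ has $\tau\leq R$ vertices, and $b(G')\leq R/2$. So Lemma \ref{fit} applies to $G'$ and $M_2,\ldots,M_m$.

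Suppose that the algorithm passes Step 2. Then $C\leq\sum_{i\geq3}u_i<R/2$, so $C<c_2$. The pool does not contain $M_2$, as otherwise $F<3K$. Thus it does not contain $M_1$ either, $F\leq C$, and
\[
rC\leq D\leq\sum_{i\geq3}u_i<\frac{c_2+C}{2}.
\]
It follows that
\begin{equation}\label{nu}
c_2>(2-1/r)D\geq(2r-1)C,\qquad \nu>\nu_0:=(\rho-1)(2r-1)+r\geq\rho .
\end{equation}

We next check that $\rho(2-1/r)\nu_0\geq\Delta\gamma$. For $\Delta=3,4,5$ the left side equals $85/27$, $5$ and $12.376$, and the right side equals $3$, $4$ and $7.5$. For $\Delta\geq6$ the left side is
\[
\tfrac32\rho(3\rho-1)\geq\tfrac{3}{32}(\Delta+2)(3\Delta+2)\geq\tfrac14\Delta(\Delta+1)\geq\Delta\gamma .
\]
Together with (\ref{nu}) this yields
\begin{equation}\label{nbrs}
\Delta\gamma D\leq\nu\rho c_2 .
\end{equation}

\emph{The size of $S$.} Let $x=|I_2|$, $y=|S|$ and $L=x+\nu y$. Put
\[
U=c_2+\nu C=\rho c_2+D=\rho R-(\rho-2)F .
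\]
Comparing our split with that of a feasible schedule gives $L\leq U$. Comparing it with a 2-coloring gives $L\leq b$. The set $I_2\cup S$ is a vertex cover, so $x+y\geq(1-\theta)b\geq(1-\theta)L$ by Lemma \ref{basic}(b). Hence $(\nu-1)y\leq\theta L\leq\theta U$. Using $\gamma\theta=\rho-1$ and $U-R=(\nu-1)C$, we obtain
\[
\gamma y\leq\frac{(\rho-1)U}{\nu-1}=\frac{\rho(U-R)+(\rho-2)F}{\nu-1}=\rho C+\frac{(\rho-2)F}{\nu-1}.
\]
If $F=0$, this says that $\gamma y\leq\rho C$. If $F>0$, then $\nu>\rho\geq2$, and so
\[
\gamma y\leq\rho(C-F)+2(\rho-1)F\leq\rho(C-F)+2\gamma F.
\]
Let $u'\geq\rho(C-F)$ be the sum of $u_i$ over the machines $M_i$, $i\geq3$, outside the pool. In both cases Step 4 ends with $|I'_3|\leq\gamma|S_0|\leq u'$.

\emph{The load of $M_2$.} Suppose that $|I'_2|>u_2$ after Step 4. Then $x>\rho c_2$, and $L\leq U$ gives $\nu y<D$. By (\ref{nbrs}), the number of jobs of $I'_2$ with a neighbor in $I'_3$ is at most $\Delta\gamma y\leq\rho c_2\leq u_2$. This number does not grow in Step 5, because $I'_2$ is independent. So a suitable job always exists, and $I'_3$ stays independent. Throughout Step 5,
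\[
|I'_2|+|I'_3|+|Z|\leq x+\gamma y\leq L\leq\rho c_2+D\leq u_2+u'+2F .
\]
Hence $|I'_2|>u_2$ and $|Z|=2F$ imply $|I'_3|<u'$, so there is room for the job.

In Step 6 we therefore have $|I'_1|\leq u_1$, $|I'_2|\leq u_2$, $|I'_3|\leq u'$ and $|Z|\leq2F$. If the pool is nonempty, Lemma \ref{pool} applies to it with $2K$ and $2F$ in place of $K$ and $F$. Every step takes polynomial time.
\end{proof}

\begin{theorem}\label{upfixed}
For all fixed $\Delta\geq3$, $m\geq3$ and $\varepsilon>0$, the problem $Qm|p_j=1,G=bipartite,\Delta|C_{\max}$ has a polynomial-time $(\rho_\Delta+\varepsilon)$-approximation algorithm.
\end{theorem}
\begin{proof}
The optimum is one of the numbers $T=j/s_i$ with $j\leq n$ and $i\leq m$. We try all of them, abandon any run in which a step cannot be carried out, and return the shortest valid schedule found. For $T=C^*_{\max}$ the capacities $c_i=\min\{n,\lfloor s_iT\rfloor\}$ are feasible.

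Let $K=\lceil1/\varepsilon\rceil$, and call $M_i$ \emph{small} if $c_i\leq K$. The small machines have total capacity $F_0\leq mK$. Try all of the at most $(n+1)^{F_0}$ ways of loading them. For each, delete the assigned jobs, set the capacities of the small machines to 0, and run \texttt{Algorithm 1} with the empty pool. For the choice that agrees with an optimal schedule the remaining capacities are feasible. Every machine that is not small then receives at most $\lceil\rho c_i\rceil\leq(\rho+\varepsilon)c_i$ jobs.
\end{proof}

\section{Algorithms for the case of arbitrary $m$}\label{many}
When $m$ is unbounded, the loads of the small machines can no longer be enumerated. On the other hand, by Lemma \ref{pool}, many small machines together can take an arbitrary set of jobs. This leads to \texttt{Algorithm 2}. As before, $K=\lceil1/\varepsilon\rceil$, and the algorithm is run for every candidate value $T$.

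\begin{algorithm}[ht]
\caption{Scheduling on any number of machines}
\begin{algorithmic}
\Require Graph $G$ and feasible capacities $c_1\geq\cdots\geq c_m$ with $m\geq3$.
\Ensure Schedule with at most $(\rho^*_\Delta+\varepsilon)c_i$ jobs on $M_i$.
\end{algorithmic}
\begin{enumerate}
\item If $\Delta\in\{4,5,6\}$, then call \texttt{Algorithm 1} with the empty pool and stop.
\item Let $F_0$ be the total capacity of the small machines. If $F_0<2\Delta K$, then enumerate their loads as in Theorem \ref{upfixed} and stop.
\item If $\Delta\geq7$, then call \texttt{Algorithm 1} with the small machines as the pool and stop.
\item If $\Delta=3$, then choose $\min\{F_0,n\}$ jobs, taking those of a minimum vertex cover first. Put them on the small machines by Lemma \ref{pool}. Apply Lemma \ref{fit} to the other jobs and machines with $u_i=\lceil3c_i/2\rceil$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{upmany}
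For all fixed $\Delta\geq3$ and $\varepsilon>0$, the problem $Q|p_j=1,G=bipartite,\Delta|C_{\max}$ has a polynomial-time $(\rho^*_\Delta+\varepsilon)$-approximation algorithm. For $\Delta\in\{4,5,6\}$ the ratio is $2$, without $\varepsilon$.
\end{theorem}
\begin{proof}
We may assume that $m\geq3$ by adding machines of capacity 0. In Step 1 we have $\rho\leq2$, so $\lceil\rho c_i\rceil\leq2c_i$. In Step 2 the number $F_0$ is bounded by a constant, so the argument of Theorem \ref{upfixed} gives ratio $\rho+\varepsilon$ in polynomial time. In Step 3, by Theorem \ref{core}, a small machine receives at most $2c_i\leq\rho c_i$ jobs, and any other machine at most $(\rho+\varepsilon)c_i$ jobs.

Consider Step 4. If all machines are small, then $F_0\geq n$ and Lemma \ref{pool} places all jobs. Otherwise let $M_1,\ldots,M_j$ be the machines that are not small, and let $G'$ be the graph of the remaining jobs. It has at most $c_1+\cdots+c_j$ vertices, and
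\[
\tau(G')\leq\max\{\tau(G)-F_0,0\}\leq c_2+\cdots+c_j .
\]
By Lemma \ref{basic}(b) we have $b(G')\leq\frac32\tau(G')\leq u_2+\cdots+u_j$. Since $1+\theta=4/3<3/2$, both conditions of Lemma \ref{fit} hold. Finally, $u_i\leq(3/2+\varepsilon)c_i$ for $i\leq j$.
\end{proof}

Theorems \ref{lower}, \ref{upfixed} and \ref{upmany} together give the main result.

\begin{corollary}
Assume \emph{(H)} and let $\Delta\geq3$. For unit-length jobs with a bipartite incompatibility graph of degree at most $\Delta$ on uniform machines, the approximation threshold for $C_{\max}$ equals $\rho_\Delta$ for every fixed $m\geq3$. It equals $\rho^*_\Delta$ when $m$ is part of the input. \hfill$\Box$
\end{corollary}

\section{Final remarks}
Under (H), three machines are as hard as any fixed number of machines, and an unbounded number is harder exactly when $\Delta\in\{3,4,5\}$. In particular, the ratio 2 of \cite{pk} for $\Delta=4$ is not the threshold on four machines, but it is the threshold for arbitrary $m$.

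Our algorithms approximate any feasible vector of loads in every coordinate, so they apply to other criteria as well. For example, a load of $c$ jobs on $M_i$ contributes $c(c+1)/(2s_i)$ to the total completion time. For fixed $m$ we can try all vectors of loads in the proof of Theorem \ref{upfixed}. This gives a $(\rho_\Delta^2+\varepsilon)$-approximation for $\sum C_j$. For $\Delta=4$ the ratio is $9/4+\varepsilon$, compared with 4 in \cite{pk}. We do not know the threshold for this criterion.

Finally, the speeds in Theorem \ref{lower} depend on the instance, and the ratio $s_2/s_3$ is unbounded. The threshold for a vector of speeds fixed in advance remains open.

\end{document}
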